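\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mPPA}{\mathsf{mPPA}}

\begin{document}

\title{A short proof of metastability for the proximal point algorithm with multi-parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bruno Dinis and Pedro Pinto, which provides a uniform primitive recursive bound on the metastability of the multi-parameter proximal point algorithm of Yonghong Yao and Muhammad Aslam Noor. The proof rests on one inequality for a single step of the algorithm, and on the pigeonhole principle applied to a penalized distance from the anchor to the zeros of the operator. It needs neither asymptotic regularity, nor the variational inequality for the projection, nor the lemmas of Suzuki or Maing\'e. It uses fewer hypotheses than the original proof, and the bound it yields never exceeds the original bound.
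\end{abstract}

\section{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, with resolvents $\J_t=(I+tT)^{-1}$ and a nonempty set of zeros $S$. The classical way to approximate a point of $S$ is the proximal point algorithm $x_{n+1}=\J_{c_n}(x_n)+e_n$. It converges weakly if $\inf c_n>0$ and $\sum\norm{e_n}<\infty$ \cite{R}, but the convergence need not be strong \cite{G}. Kamimura and Takahashi \cite{KT} and Xu \cite{X} obtained strong convergence by pulling each iterate towards an anchor $u\in H$, as in Halpern's iteration \cite{H}. Yao and Noor \cite{YN} considered the scheme
\begin{equation}\tag{$\mPPA$}\label{PPA}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_n\J_{c_n}(z_n)+e_n,
\end{equation}
with $z_0,e_n\in H$, $c_n>0$ and positive weights $\lambda_n,\gamma_n,\delta_n$ of sum $1$. They gave conditions under which $(z_n)$ converges strongly to the point of $S$ nearest to $u$. We also allow $\gamma_n=0$.

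A quantitative version of this result was obtained by Dinis and Pinto \cite{DP} with the methods of proof mining \cite{K08}. They computed a bound on the \emph{metastability} of $(z_n)$ in the sense of Tao \cite{T}, that is, a functional $\phi$ such that
\begin{equation}\label{star}\tag{$\star$}
\forall k\in\N\ \forall f:\N\to\N\ \exists n\leq\phi(k,f)\ \forall i,j\in[n,n+f(n)]\ \left(\norm{z_i-z_j}\leq\frac1{k+1}\right).
\end{equation}
Their functional is primitive recursive and depends only on a few bounds and rates for the data of the algorithm (Theorem~\ref{thmDP}). The purpose of this paper is to give a short direct proof of that theorem.

The closest later work is \cite{DP2}. There the same authors analyse a theorem of Wang and Cui \cite{WC}, who had removed two of Yao and Noor's hypotheses. That analysis replaces the lemmas of Suzuki \cite{Su} used in \cite{DP} by a discussion of two cases which originates in Maing\'e's lemma \cite{M}. It still requires an approximate form of the variational inequality for the projection onto $S$. For $\gamma_n=0$ and $e_n=0$, Kohlenbach \cite{K20} and Sipo\c{s} \cite{Si} obtained bounds in certain Banach spaces and in CAT(0) spaces, respectively. They start from a proof by Aoyama and Toyoda \cite{AT}, which combines Maing\'e's lemma with the convergence of a Browder-type path. The analyses in \cite{P,LP} also treat $\gamma_n=0$, under further conditions on the parameters. Recently, Dumitru and Leu\c{s}tean \cite{DL} dealt with a three-term iteration of a single nonexpansive map, using a Browder-type path and a rate of asymptotic regularity.

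Our proof does without these tools. Put $p_n=\J_{c_n}(z_n)$, and let $q$ be an approximate zero of $T$. An expansion of $\norm{z_{n+1}-q}^2$ produces two negative terms: a multiple of $\norm{u-p_n}^2$, which comes from the convex combination, and a multiple of $\norm{z_n-p_n}^2$, which comes from monotonicity. Their \emph{sum} is controlled by
\[
\rho(m)=\inf\left\{\norm{u-p}^2+m^2\norm{v}^2: v\in T(p)\right\}
\]
as soon as $\lambda_n$ is small, wherever $z_n$ may be. So there is no need to show first that $\norm{z_n-p_n}$ is small. Since $\rho$ is bounded, the pigeonhole principle supplies a point $q$ for which this sum nearly cancels the contribution $\lambda_n\norm{u-q}^2$ of the anchor.

Several ingredients are borrowed. Retaining the first negative term is customary for Halpern iterations in CAT(0) spaces; see Saejung \cite{Sa} and Kohlenbach and Leu\c{s}tean \cite{KL}. The pigeonhole step is the usual proof of metastability for bounded monotone sequences \cite{K08,T}. Its use to replace a projection by a near-minimizer is due to Kohlenbach \cite{K11}; see also \cite{FLP}. The final summation is the standard computation behind Xu's lemma \cite{X} and its quantitative forms \cite{KL,P,LP}. What is new, as far as we know, is the joint treatment of the two negative terms through the quadratic penalty $\rho$. We prove each of these ingredients in the form in which it is needed.

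Section~\ref{secPrelim} fixes the notation and states the theorem of Dinis and Pinto. Section~\ref{secLemmas} contains our two lemmas. In Subsection~\ref{secMeta} we prove \eqref{star} with a new bound. In Subsection~\ref{secCompare} we check that this bound is at most the one in \cite{DP}, so that their theorem follows exactly as stated. Section~\ref{secFinal} collects some remarks.

\section{Preliminaries}\label{secPrelim}

We identify $T$ with its graph, so $(p,v)\in T$ means $v\in T(p)$. Monotonicity says that $\langle v-w,p-q\rangle\geq0$ for all $(p,v),(q,w)\in T$. By maximality, the graph is closed and each $\J_t$, $t>0$, is a function defined on all of $H$ \cite{BC}. Throughout, $(z_n)$ is generated by \eqref{PPA}, $s$ is a point of $S=T^{-1}(0)$, and
\[
p_n:=\J_{c_n}(z_n),\qquad v_n:=\frac{z_n-p_n}{c_n},\qquad \beta_n:=\frac{\lambda_n}{1-\gamma_n}\in(0,1).
\]
Then $(p_n,v_n)\in T$, so for every $(q,w)\in T$ we have $\langle z_n-p_n,p_n-q\rangle\geq c_n\langle w,p_n-q\rangle$. Expanding $\norm{(z_n-p_n)+(p_n-q)}^2$ gives
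\begin{equation}\label{firm}
\norm{p_n-q}^2\leq\norm{z_n-q}^2-c_n^2\norm{v_n}^2+2c_n\norm{w}\norm{p_n-q}.
\end{equation}
For $(q,w)=(s,0)$ this yields $\norm{p_n-s}\leq\norm{z_n-s}$. Hence $\norm{z_{n+1}-s}\leq\lambda_n\norm{u-s}+(1-\lambda_n)\norm{z_n-s}+\norm{e_n}$ and, by induction,
\begin{equation}\label{bounded}
\norm{p_n-s}\leq\norm{z_n-s}\leq\max\{\norm{u-s},\norm{z_0-s}\}+\sum_{i<n}\norm{e_i}.
\end{equation}

A function $g:\N\to\N$ is called \emph{monotone} if it is nondecreasing, and $g^{(r)}$ denotes its $r$-th iterate.

\subsection{A result by Dinis and Pinto}

In the following conditions $a,c$ are positive integers and $\ell,L,\Gamma,E,\cC:\N\to\N$ are monotone. Each condition is required for all $k,n\in\N$. The first six are numbered as in \cite{DP}.
\begin{enumerate}
\item[$(Q_1)$] $\lambda_n\leq\frac1{k+1}$ whenever $n\geq\ell(k)$.
\item[$(Q_2)$] $\sum_{i=1}^{L(k)}\lambda_i\geq k$.
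\item[$(Q_3)$] $\frac1a\leq\gamma_n\leq1-\frac1a$.
\item[$(Q_4)$] $c_n\geq\frac1c$.
\item[$(Q_5)$] $|c_{n+1}-c_n|\leq\frac1{k+1}$ whenever $n\geq\Gamma(k)$.
\item[$(Q_6)$] $\sum_{i>E(k)}\norm{e_i}\leq\frac1{k+1}$.
\item[$(Q_7)$] $c_n\leq\cC(n)$.
\end{enumerate}

\begin{theorem}[{\cite[Section~4.3]{DP}}]\label{thmDP}
Assume $(Q_1)$--$(Q_7)$. Let $N_1,N_2,N_3\in\N$ satisfy
\[
N_1\geq\norm{u},\qquad N_2\geq1+\sum_{i=0}^{E(0)}\norm{e_i},\qquad N_3\geq\max\{\norm{u-s},\norm{z_0-s}\},
\]
and put $N:=\max\{2N_3,N_2+N_3\}$. Then \eqref{star} holds for the explicit functional $\phi$ defined in \cite{DP}, which is primitive recursive in $a,c,N_1,N_2,N_3,\ell,L,\Gamma,E,\cC$.
\end{theorem}

We recall the form of $\phi$ in Subsection~\ref{secCompare}. After boundedness, the proof in \cite{DP} goes through the following steps.
\begin{enumerate}[(1)]
\item The iteration is written in Krasnosel'ski\u{\i}--Mann form, and consecutive terms are compared by means of the resolvent identity.
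\item Two lemmas of Suzuki are made quantitative, using rational approximations of a $\limsup$.
\item A metastable form of asymptotic regularity is deduced.
\item An approximate projection of $u$ is found which satisfies an approximate variational inequality.
\item Steps (3) and (4) are combined so as to eliminate a weak compactness argument.
\item A recursive inequality is derived and summed by a quantitative form of Xu's lemma.
\end{enumerate}
We keep the summation in step (6). The two lemmas of the next section replace everything else.

\section{Bypassing asymptotic regularity}\label{secLemmas}

\subsection{A penalized distance}

\begin{definition}
For $m\in\N$, let $\rho(m):=\inf\left\{\norm{u-p}^2+m^2\norm{v}^2:(p,v)\in T\right\}$.
\end{definition}

Since $(s,0)\in T$, we have $0\leq\rho(m)\leq\norm{u-s}^2$ for every $m$.

\begin{lemma}\label{pigeon}
Let $\eps>0$ and $K\in\N$ satisfy $K\eps>\norm{u-s}^2$, and let $m_0,\dots,m_K\in\N$. Then there are $r<K$ and $(q,w)\in T$ such that
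\[
\norm{u-q}^2+m_{r+1}^2\norm{w}^2\leq\min\left\{\rho(m_r)+\eps,\ \norm{u-s}^2\right\}.
\]
\end{lemma}

\begin{proof}
As $\rho(m_K)-\rho(m_0)<K\eps$, some $r<K$ has $\rho(m_{r+1})<\rho(m_r)+\eps$. Choose $(q,w)\in T$ with $\norm{u-q}^2+m_{r+1}^2\norm{w}^2<\rho(m_r)+\eps$. If the left-hand side exceeds $\norm{u-s}^2$, replace $(q,w)$ by $(s,0)$.
\end{proof}

\subsection{One step of the algorithm}

\begin{lemma}\label{step}
Let $m,n\in\N$ satisfy $m^2\beta_n\leq c_n^2$. Then, for every $(q,w)\in T$,
\begin{align*}
\norm{z_{n+1}-q}^2\leq{}&(1-\lambda_n)\norm{z_n-q}^2+\lambda_n\left(\norm{u-q}^2-(1-\beta_n)\rho(m)\right)\\
&+2c_n\norm{w}\norm{p_n-q}+2\norm{e_n}\norm{z_{n+1}-q}.
\end{align*}
\end{lemma}

\begin{proof}
Let $y:=z_{n+1}-e_n=\gamma_nz_n+(1-\gamma_n)\left(\beta_nu+(1-\beta_n)p_n\right)$. We apply the identity $\norm{tx+(1-t)x'}^2=t\norm{x}^2+(1-t)\norm{x'}^2-t(1-t)\norm{x-x'}^2$ twice, and then \eqref{firm}:
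\begin{align*}
\norm{y-q}^2&\leq\gamma_n\norm{z_n-q}^2+(1-\gamma_n)\norm{\beta_n(u-q)+(1-\beta_n)(p_n-q)}^2\\
&=\gamma_n\norm{z_n-q}^2+\lambda_n\norm{u-q}^2+\delta_n\norm{p_n-q}^2-\lambda_n(1-\beta_n)\norm{u-p_n}^2\\
&\leq(1-\lambda_n)\norm{z_n-q}^2+\lambda_n\norm{u-q}^2+2c_n\norm{w}\norm{p_n-q}\\
&\qquad-\left[\lambda_n(1-\beta_n)\norm{u-p_n}^2+\delta_nc_n^2\norm{v_n}^2\right].
\end{align*}
Now $\delta_nc_n^2\geq\delta_n\beta_nm^2=\lambda_n(1-\beta_n)m^2$ and $(p_n,v_n)\in T$. So the expression in square brackets is at least $\lambda_n(1-\beta_n)\rho(m)$. Finally, $\norm{z_{n+1}-q}^2=\norm{y-q}^2+2\langle e_n,z_{n+1}-q\rangle-\norm{e_n}^2$.
\end{proof}

\section{Quantitative analysis}

\subsection{Metastability of the \texorpdfstring{$\mPPA$}{mPPA}}\label{secMeta}

We do not need $(Q_5)$, and from $(Q_3)$ we only need
\begin{enumerate}
\item[$(Q_3')$] $\gamma_n\leq1-\frac1a$ for all $n\in\N$.
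\end{enumerate}

\begin{theorem}\label{main}
Assume $(Q_1)$, $(Q_2)$, $(Q_3')$, $(Q_4)$, $(Q_6)$ and $(Q_7)$. Let $N$ be a positive integer with
\begin{equation}\label{condN}
N\geq2\norm{u-s}\qquad\text{and}\qquad N\geq\max\{\norm{u-s},\norm{z_0-s}\}+\sum_{i=0}^\infty\norm{e_i}.
\end{equation}
Given $k\in\N$ and $f:\N\to\N$, put $K:=64N^2(k+1)^2$, $F(n):=n+\max_{i\leq n}f(i)$ and
\begin{align*}
b(m)&:=\max\{\ell(ac^2m^2),\,E(K/N)+1\},\\
\sigma(m)&:=L\left(b(m)+\lceil\ln K\rceil\right)+1,\\
g(m)&:=K\cdot F(\sigma(m))\cdot\cC(F(\sigma(m))).
\end{align*}
Then \eqref{star} holds with the bound $\Phi(k,f):=\sigma\left(g^{(K)}(K)\right)$ in place of $\phi(k,f)$.
\end{theorem}

\begin{proof}
Let $\eps:=N^2/K=\frac1{64(k+1)^2}$ and $m_r:=g^{(r)}(K)$. The functions $\sigma$ and $g$ are monotone and $g\geq K$, so $K=m_0\leq m_1\leq\dots\leq m_K$. Take $r<K$ and $(q,w)\in T$ from Lemma~\ref{pigeon}, and write $m:=m_r$ and $b:=b(m)$. Then $\sigma(m)\leq\Phi(k,f)$ and
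\begin{equation}\label{choice}
\norm{u-q}^2\leq\rho(m)+\eps,\qquad\norm{u-q}\leq\norm{u-s}\leq\frac N2,\qquad\norm{w}\leq\frac N{2g(m)}.
\end{equation}
In particular $\norm{q-s}\leq N$. By \eqref{bounded}, it follows that $\norm{z_n-q},\norm{p_n-q}\leq2N$ for all $n$.

Let $n\geq b$. By $(Q_3')$ and $(Q_1)$, $\beta_n\leq a\lambda_n\leq1/(cm)^2$. Hence $m^2\beta_n\leq c_n^2$ by $(Q_4)$, and $\beta_n\rho(m)\leq N^2/K=\eps$. So Lemma~\ref{step} and \eqref{choice} give
\begin{equation}\label{rec}
\norm{z_{n+1}-q}^2\leq(1-\lambda_n)\norm{z_n-q}^2+2\eps\lambda_n+4N\norm{e_n}+4Nc_n\norm{w}.
\end{equation}
By induction on $i\geq b$, using $1-x\leq\exp(-x)$, we obtain
\begin{equation}\label{summed}
\norm{z_i-q}^2\leq2\eps+4N^2\exp\left(-\sum_{n=b}^{i-1}\lambda_n\right)+4N\sum_{n=b}^{i-1}\norm{e_n}+4N\norm{w}\sum_{n=b}^{i-1}c_n.
\end{equation}

Now let $\sigma(m)\leq i\leq F(\sigma(m))$. By $(Q_2)$ we have $\sum_{n<i}\lambda_n\geq b+\ln K$, and each $\lambda_n$ is less than $1$. This gives $i>b$ and the first of the estimates
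\[
\sum_{n=b}^{i-1}\lambda_n\geq\ln K,\qquad\sum_{n=b}^{i-1}\norm{e_n}\leq\frac NK,\qquad\sum_{n=b}^{i-1}c_n\leq i\,\cC(i)\leq\frac{g(m)}K.
\]
The other two come from $(Q_6)$ and $(Q_7)$. Substituting into \eqref{summed},
\begin{equation}\label{close}
\norm{z_i-q}^2\leq2\eps+4\eps+4\eps+2\eps<\frac1{4(k+1)^2}.
\end{equation}
By the triangle inequality, $n=\sigma(m)$ is as required in \eqref{star}.
\end{proof}

The proof also identifies the limit, and so recovers the theorem of Yao and Noor.

\begin{corollary}
Suppose that $\lambda_n\to0$, $\sum\lambda_n=\infty$, $\limsup\gamma_n<1$, $\inf c_n>0$ and $\sum\norm{e_n}<\infty$. Then $(z_n)$ converges strongly to the point of $S$ nearest to $u$.
\end{corollary}

\begin{proof}
For any $s\in S$ there are data satisfying the hypotheses of Theorem~\ref{main}. If $(z_n)$ were not Cauchy, then for some $k$ and $f$ no $n$ would be as in \eqref{star}. So $z_n\to z$ for some $z\in H$. For each $k$, take $f$ constantly equal to $k$. Then \eqref{choice} and \eqref{close} provide $(q_k,w_k)\in T$ and $i_k\geq k$ such that $\norm{u-q_k}\leq\norm{u-s}$ and $\norm{w_k},\norm{z_{i_k}-q_k}\leq\frac1{k+1}$. Thus $(q_k,w_k)\to(z,0)$, so $z\in S$ and $\norm{u-z}\leq\norm{u-s}$. As $s\in S$ was arbitrary, the result follows.
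\end{proof}

\subsection{The original bound revisited}\label{secCompare}

Under the hypotheses of Theorem~\ref{thmDP} we have $\sum\norm{e_i}\leq N_2$ by $(Q_6)$, so $N=\max\{2N_3,N_2+N_3\}$ satisfies \eqref{condN}. Theorem~\ref{main} therefore already gives a primitive recursive bound with all the uniformities asserted in Theorem~\ref{thmDP}. To obtain the statement for the particular functional $\phi$, it only remains to compare two formulas.

Fix $k$ and $f$, and let $K$ and $F$ be as above. Put $\kappa:=16(k+1)^2$, so that $K=4N^2\kappa$, and put $M_2:=3N_2+2N_3+6N$. Unfolding the functions $\Theta$, $\Psi$, $\psi$ and $\zeta$ of \cite[Section~3]{DP} in the definition of $\phi$ gives
\[
\phi(k,f)=\tau\left(X\left(\check g^{(R)}(0)\right)\right),\qquad R:=K^2/4,
\]
where
\begin{align*}
\tau(x)&:=L\left(\max\{x,E(M_2\kappa)+1\}+\lceil\ln K\rceil\right)+1,\\
g_1(x)&:=\kappa\left(F(\tau(x))+1\right),\\
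g_2(x)&:=c(4N+1)(g_1(x)+1)\,\cC(g_1(x))-1,\\
X(t)&:=\xi\left(24N(t+1)^2,\,g_2+1\right),\\
\check g(t)&:=\max\{g_2(X(t)),\,24N(t+1)^2\}.
\end{align*}
Here $\xi$ is the asymptotic regularity bound of \cite[Section~4.1]{DP}. By definition, $\xi(x,h)$ is a maximum of several terms, one of which is $\ell(8a(x+1)(N_2+2N_3))$. All we use about $\xi$ is the resulting inequality $\xi(x,h)\geq\ell(aNx)$.

\begin{proposition}
For all $k$ and $f$ we have $\Phi(k,f)\leq\phi(k,f)$. Consequently, Theorem~\ref{thmDP} holds.
\end{proposition}

\begin{proof}
Write $\Sigma(t):=\tau(X(t))$. From the definitions of $\check g$, $g_2$ and $g_1$, for every $t\in\N$,
\begin{equation}\label{lower}
N(\check g(t)+1)\geq cK\cdot F(\Sigma(t))\cdot\cC(F(\Sigma(t)))\geq cK.
\end{equation}
Suppose that $cm\leq N(t+1)$. Then $X(t)\geq\ell(aN^2(t+1)^2)\geq\ell(ac^2m^2)$. Since also $M_2\kappa\geq K/N$, we get $\sigma(m)\leq\Sigma(t)$. By \eqref{lower}, this gives $c\,g(m)\leq N(\check g(t)+1)$.

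It follows by induction that $c\,g^{(r)}(K)\leq N(\check g^{(r+1)}(0)+1)$ for all $r$, the case $r=0$ being \eqref{lower}. As $K\geq64$, we have $K\leq R-1$, and so
\[
\Phi(k,f)\leq\sigma\left(g^{(R-1)}(K)\right)\leq\Sigma\left(\check g^{(R)}(0)\right)=\phi(k,f).\qedhere
\]
\end{proof}

\section{Final considerations}\label{secFinal}

Besides $k$ and $f$, the bound $\Phi$ depends only on $a,c,N,\ell,L,E$ and $\cC$. Unlike $\phi$, it involves neither $\Gamma$ nor a bound on $\norm{u}$. It is computed by $K=64N^2(k+1)^2$ iterations of a function that calls $F$ at a single argument. The bound $\phi$ requires $K^2/4$ iterations, and each of them contains a further recursion through $\xi$.

That convergence holds without $(Q_5)$ and without a lower bound on $\gamma_n$ is due to Wang and Cui \cite{WC}. They also allow errors with $\norm{e_n}/\lambda_n\to0$, and our proof covers this case with the same formula for $\Phi$. Indeed, replace $(Q_6)$ by the condition that $\norm{e_n}\leq\lambda_n/(k+1)$ for $n\geq E(k)$, and replace the second part of \eqref{condN} by
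\[
N\geq\max\{\norm{u-s}+1,\norm{z_0-s}\}+\sum_{i<E(0)}\norm{e_i}.
\]
The induction leading to \eqref{bounded} still gives $\norm{z_n-s}\leq N$. In \eqref{rec} we now have $4N\norm{e_n}\leq4\eps\lambda_n$. So in \eqref{summed} the sum of the errors disappears and $2\eps$ becomes $6\eps$, which leaves the total in \eqref{close} unchanged. This covers the setting of \cite{DP2}, without the explicit lower bound on $\lambda_n$ assumed there.

The paper \cite{DP} also contains quantitative versions of Suzuki's lemmas, and bounds for asymptotic regularity that do not involve $L$ or $\cC$. These results are of independent interest. Our argument does not use them and does not reprove them.

We close with a logical remark. One aim of \cite{DP} is to avoid assuming that certain limits exist, and in this respect the infimum defining $\rho$ is only a convenience. Write $P_m(p,v):=\norm{u-p}^2+m^2\norm{v}^2$. In Lemma~\ref{pigeon}, start with $r=K-1$ and $(q,w)=(s,0)$. If some $(p,v)\in T$ has $P_{m_r}(p,v)<P_{m_{r+1}}(q,w)-\eps$, replace $(q,w)$ by $(p,v)$, lower $r$ by one, and repeat. Since $K\eps>\norm{u-s}^2$, this cannot happen $K$ times. When it stops, $P_{m_{r+1}}(q,w)\leq\norm{u-s}^2$ and the number $\norm{u-q}^2-\eps$ is a lower bound for $P_{m_r}$ on $T$. This number can then take the place of $\rho(m_r)$ in Lemma~\ref{step} and in the proof of Theorem~\ref{main}.

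\end{document}
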